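# Holding the Committee Vote in a Random Subspace: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

*Kernel Query By Committee* holds its vote in a section of the version space: the section by the span of the $k$ labeled instances and the new one. We ask what happens when this subspace is replaced by a random one, chosen without looking at the data. It is known that a consistent hypothesis survives once the dimension exceeds a parameter $\kappa$ of the sample, which is at most $k+1$ and is $O(\gamma^{-2}\log k)$ for margin $\gamma$. We prove that dimension $O(\kappa^{3/2}/\epsilon)$ preserves the whole distribution of a committee member, up to $\epsilon$ in total variation. We also prove that this order is necessary in the worst case, even for a single vote and for any distribution of the subspace.

## 1 Introduction

In the *filtering* model of active learning a student watches a stream of unlabeled instances and pays for the labels of only a few. The *Query By Committee* (QBC) algorithm [17] makes this choice by letting random consistent hypotheses vote. Under a condition on the information gain, it needs exponentially fewer labels than a passive student [9]. Its expensive step is drawing the voters.

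For linear separators this step amounts to sampling from a convex body [4]. Gilad-Bachrach, Navot and Tishby [10] observed that the body may first be cut down to the span of the instances at hand, with no effect on the vote. This bounds the dimension by the number of labels plus one and allows the use of kernels. They later implemented the method with a random walk [11].

Learning theory has another standard way to reduce dimension, namely random projection. It also replaces the version space by a section, but one that ignores the data. A sample with a large margin stays separable after such a projection [3, 5], and the dimension at which separability is lost is known precisely [2, 12, 13]. These results say that the section contains *some* consistent hypothesis. A committee needs a *typical* one.

In this paper we find the dimension at which a random section provides one. If dimension $\kappa$ is what keeps the sample separable, then dimension of order $\kappa^{3/2}$ keeps the vote, and the exponent cannot be lowered. For samples with a large margin the vote can therefore be held in a dimension which is only polylogarithmic in the number of labels. On the other hand, a projection can preserve all lengths in the span of the data within a factor $1+o(1)$ and still change the vote by a constant.

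## 2 The Committee Vote and Sections of the Version Space

Let $\{(x_i,y_i)\}_{i=1}^k$ be labeled instances in $\mathbb R^d$ such that the cone

$$V=\{w\in\mathbb R^d:\ y_i\,w\cdot x_i\ge 0\ \text{ for all } i\}$$

has non-empty interior. The *version space* is the set of unit vectors in $V$, with the uniform distribution. We write $\sigma(V)$ for the fraction of the sphere it occupies. The *vote* on an instance $x$ is $\Pr_{w\in V}[w\cdot x>0]$. QBC asks for the label of $x$ when two independent hypotheses disagree on it, so the vote is all it needs.

More generally, let $\varphi$ be a Borel function from the unit sphere to $[0,1]$. For a subspace $L$, let $p(L)$ be the average of $\varphi$ over the unit vectors of $V\cap L$, and put $p=p(\mathbb R^d)$. If $V\cap L$ has empty interior in $L$, we use a fixed default hypothesis and let $p(L)$ be the value of $\varphi$ there. The vote is the case $\varphi(w)=\mathbf 1[w\cdot x>0]$. In this case Lemma 2 of [10] says that $p(L)=p$ for $L=\mathrm{span}\{x,x_1,\dots,x_k\}$.

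Our bounds use the parameter

$$\kappa=\kappa(V)=1+\mathbb E\,\mathrm{dist}(g,V)^2,$$

where $g$ is a standard Gaussian vector. The number $\kappa-1$ is the *statistical dimension* of the polar cone. Up to lower order terms, it is the dimension at which a random subspace begins to meet the version space [2].

The closest earlier work on the *measure* of a random section is that of Klartag and Regev [15]. They show that a random hyperplane in $\mathbb R^N$ typically changes the measure $\sigma$ of an arbitrary spherical set by a relative error $O(\ln(2/\sigma)/N)$, and they iterate this along a chain of hyperplanes. By dimension $D$, errors of this size accumulate to $\ln(2/\sigma)/\sqrt D$. Treating the numerator and denominator of the vote in this way calls for $D$ of order $\ln^2(2/\sigma)$. We lower the exponent from $2$ to $3/2$, and replace $\ln(2/\sigma)$, which cannot be bounded in terms of $k$, by $\kappa$. Both gains come from convexity.

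We take the chain of hyperplanes from [15]. The use of two independent points to compute second moments of random projections is classical, see [8]. A bias caused by Gaussian random features is known in ridge regression [14], where the predictor has a closed form.

## 3 Sampling the Version Space Through a Random Section

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. The main result is as follows.

**Theorem 1** *Let $L$ be a uniformly random $D$-dimensional subspace of $\mathbb R^d$. For every sample and every $\varphi$,*

$$\big|\mathbb E\,p(L)-p\big|\le C\,\frac{\kappa^{3/2}}{D},\tag{1}$$

$$\Big(\mathbb E\,(p(L)-p)^2\Big)^{1/2}\le C\left(\frac{\kappa^{3/2}}{D}+\sqrt{\frac{\kappa}{D}}\right).\tag{2}$$

Since $\varphi$ is arbitrary, (1) is a bound in total variation. With $D=O(\kappa^{3/2}/\epsilon)$, a uniform hypothesis from a freshly drawn section is $\epsilon$-close to a uniform hypothesis from the version space. In particular it meets the accuracy requirement of Theorem 1 in [10]. Inequality (2) says that a *single* section is likely to give the right vote, provided $D$ is also large compared with $\kappa/\epsilon^2$.

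The proof lowers the dimension one step at a time. In dimension $N$, a random cut changes the measure of the version space by a relative amount of order $\kappa/N$, but changes the vote only by order $\sqrt\kappa/N$. The vote would be unbiased if each cut were weighted by its measure. Its bias is therefore minus the covariance of these two changes, which is of order at most $\kappa^{3/2}/N^2$. Summing over $N>D$ gives (1).

We use three known facts. Here $\|\cdot\|_s$ is the $L^s$ norm of a random variable, while $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

- **(F1)** A probability measure with a log-concave density relative to the standard Gaussian is the image of that Gaussian under a 1-Lipschitz map. On the line this is the increasing map [6]. Consequently, under a Gaussian with covariance $W$ conditioned on a convex set, $\mathrm{Var}\,f\le\|W\|\,\mathbb E|\nabla f|^2$, and $\|f-\mathbb Ef\|_s\le C\sqrt{s\|W\|}$ for 1-Lipschitz $f$ and $s\ge1$.
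- **(F2)** Marginals of log-concave functions are log-concave. A log-concave density on $\mathbb R$ or $\mathbb R^3$ with covariance $\Sigma$ is at most $C/\sqrt{\det\Sigma}$. See [16].
- **(F3)** For a polyhedral cone $V\subseteq\mathbb R^d$, let $v_j(V)$ be the probability that the point of $V$ nearest to $g$ lies in the relative interior of a $j$-dimensional face. The law of $\mathrm{dist}(g,V)^2$ is the mixture of the laws $\chi^2_{d-j}$ with weights $v_j(V)$. For a uniformly random $N$-dimensional $L$ and $1\le j\le N$ we have $\mathbb E\,v_j(V\cap L)=v_{j+d-N}(V)$. These are the Steiner and kinematic formulas, see [1].

We first record some properties of $\kappa$.

**Lemma 1** *The following hold:*

1. *$\kappa\le k+1$ and $\kappa\le 1+2\ln(1/\sigma(V))$.*
2. *If the $x_i$ are unit vectors and a unit vector $w^*$ satisfies $y_i\,w^*\cdot x_i\ge\gamma>0$ for all $i$, then $\kappa\le C\gamma^{-2}\ln(2k)$.*
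3. *If $L$ is a uniformly random subspace of any dimension $N$, and $\kappa(V\cap L)$ is computed inside $L$, then $\mathbb E\,\kappa(V\cap L)^6\le C\kappa^6$.*

**Proof:** 1) The cone $V$ contains the orthogonal complement of the instances, which gives the first bound. By Talagrand's inequality [18], a measure with relative entropy $h$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2h$. Apply this to the Gaussian conditioned on $V$, for which $h=\ln(1/\sigma(V))$.

2) The point $g+\gamma^{-1}\max_i|g\cdot x_i|\,w^*$ lies in $V$, and $\mathbb E\max_i(g\cdot x_i)^2\le C\ln(2k)$.

3) Let $J$ take the value $d-j$ with probability $v_j(V)$, and let $g_L$ be a standard Gaussian in $L$. By (F3), $\mathrm{dist}(g,V)^2$ has the law $\chi^2_J$, while $\mathrm{dist}(g_L,V\cap L)^2$ has the stochastically smaller law $\chi^2_{\min(J,N)}$. Jensen's inequality gives $\mathbb E\,\kappa(V\cap L)^6\le\mathbb E(1+\mathrm{dist}(g,V)^2)^6$. This is at most $C\kappa^6$ by (F1), since the distance is 1-Lipschitz. □

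The next three lemmas study a single cut. Their notation is as follows:

- $V\subseteq\mathbb R^N$, $N\ge2$, is a polyhedral cone with non-empty interior, and $\kappa=\kappa(V)$.
- $w$ is a standard Gaussian conditioned on $V$, and $w=ru$ with $r=|w|$. Since $V$ is a cone, $r$ and $u$ are independent, $r^2\sim\chi_N^2$, and $u$ is uniform on the version space.
- $m=\mathbb Ew$ and $H=I-\mathrm{Cov}(w)$.
- $\theta$ is a uniformly random unit vector, and $Z=\sigma(V\cap\theta^\perp)/\sigma(V)$, where the numerator is measured on the sphere of $\theta^\perp$.
- $\Delta=p(\theta^\perp)-p$ and $\beta=\beta(V)=|m|^2\,\mathrm{Cov}(\varphi(u),\,m\cdot w)$.

**Lemma 2** *The following hold:*

1. *$0\preceq H\preceq I$ and $\mathrm{tr}\,H=|m|^2$.*
2. *$|m|^2\le12\kappa$, and hence $|\beta|\le C\kappa^{3/2}$.*
3. *If $\kappa\le N/100$, then $\mathrm{Cov}(w)\succeq\frac12P_F$, where $P_F$ is the orthogonal projection on some subspace $F$ of dimension at least $3N/4$.*

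**Proof:** 1) The inequalities follow from (F1). The identity follows from $N=\mathbb E|w|^2=|m|^2+\mathrm{tr}\,\mathrm{Cov}(w)$.

2) Let $Q(h)=\Pr[g+h\in V]$ and $U=-\ln Q$. If $X$ denotes $g+h$ conditioned to lie in $V$, then

$$\nabla U(h)=h-\mathbb EX,\qquad \nabla^2U(h)=I-\mathrm{Cov}(X).$$

Thus $\nabla U(0)=-m$, and $0\preceq\nabla^2U\preceq I$ by (F1).

Since $V$ is a cone, $\Pr[\sqrt t\,g+h\in V]=Q(h/\sqrt t)$. The heat equation at $t=1$ gives $\mathrm{tr}\,\nabla^2Q=-h\cdot\nabla Q$, that is,

$$\mathrm{tr}\,\nabla^2U(h)=|\nabla U(h)|^2-h\cdot\nabla U(h).$$

Put $a=(\mathbb E|\nabla U(g)|^2)^{1/2}$. Integration by parts gives $\mathbb E\,\mathrm{tr}\,\nabla^2U(g)=\mathbb E\,g\cdot\nabla U(g)$, so

$$\mathbb E\,g\cdot\nabla U(g)=a^2/2.\tag{3}$$

For $v\in V$ we have $V+v\subseteq V$. Hence $Q$ does not decrease in the direction $v$, and $v\cdot\nabla U\le0$ everywhere. Choosing for $v$ the point of $V$ nearest to $g$ gives $g\cdot\nabla U(g)\le\mathrm{dist}(g,V)\,|\nabla U(g)|$. By (3) and Cauchy–Schwarz, $a\le2\sqrt\kappa$.

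Finally, $\nabla U(g)+m=Ag$, where $A$ is the average of $\nabla^2U$ on the segment $[0,g]$. As $0\preceq A\preceq I$, we have $|Ag|^2\le g\cdot Ag$. Taking expectations and using (3) gives $\mathbb E|\nabla U(g)+m|^2\le a^2/2$. Therefore

$$|m|\le a+a/\sqrt2\le(2+\sqrt2)\sqrt\kappa.$$

The bound on $\beta$ follows because $\mathrm{Var}(m\cdot w)\le|m|^2$.

3) At most $2\,\mathrm{tr}\,H\le24\kappa\le N/4$ eigenvalues of $H$ exceed $1/2$. Let $F$ be spanned by the remaining eigenvectors. □

**Lemma 3** *If $\kappa\le N/100$, then $\|Z-1\|_4\le C\kappa/N$.*

**Proof:** Fix $\theta$, and put $s=\theta^\top H\theta$ and $t=(\theta\cdot m)^2+s$. We claim that

$$|Z-1|\le Ct/\sqrt{1-s}.\tag{4}$$

The variable $\theta\cdot w$ has mean $\theta\cdot m$ and variance $1-s$. Its density relative to the standard normal law is

$$f(y)=\Pr[g'+y\theta\in V]/\sigma(V),$$

where $g'$ is a standard Gaussian in $\theta^\perp$. By (F2), $f$ is log-concave and $Z=f(0)\le C/\sqrt{1-s}$. So it suffices to prove (4) when $t$ is below a small constant.

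Let $G$ be standard normal, and let $\tau(x)=x+e(x)$ be the increasing map for which $\tau(G)$ is distributed as $\theta\cdot w$. It is continuously differentiable, and $0<\tau'\le1$ by (F1). The variance inequality gives $1-s\le\mathbb E\tau'(G)^2\le\mathbb E\tau'(G)$. Hence

$$\mathbb E|e'(G)|\le s,\qquad \mathbb E\,e(G)^2\le(\theta\cdot m)^2+\mathbb E\,e'(G)^2\le t.$$

Since $e$ is monotone, $|e|\ge|e(0)|$ on one of the two half-lines, and so $e(0)^2\le2t$. Also $\int_{-4}^4|e'|\le Cs$. It follows that $|e(x)-e(0)|\le Cs$ on $[-4,4]$, and that each of $[-2,-1]$, $[1,2]$, $[3,4]$ contains a point $x$ with $|e'(x)|\le Cs$. At the image $y=\tau(x)$ of such a point, the change of variables formula gives

$$\ln f(y)=\frac{y^2-x^2}{2}-\ln\tau'(x)=y\,e(x)-\frac{e(x)^2}{2}-\ln(1+e'(x))=y\,e(0)+O(t).$$

Thus the concave function $\ln f(y)-y\,e(0)$ is $O(t)$ at three points $y_1<0<y_2<y_3$. For small $t$, the consecutive gaps between $y_1,0,y_2,y_3$ lie in $[1/2,4]$. Concavity at $y_1,0,y_2$ gives $\ln f(0)\ge-Ct$. Concavity at $0,y_2,y_3$ gives $\ln f(0)\le Ct$. This proves (4).

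Now let $\theta$ be random. We have $t=\theta^\top(mm^\top+H)\theta$, and this matrix is positive semidefinite with trace $2|m|^2$. Hence $\|t\|_8\le2|m|^2\|\theta_1^2\|_8\le C\kappa/N$. By Lemma 2, $1-s\ge\frac12|P_F\theta|^2$. The variable $|P_F\theta|^2$ has a beta distribution, and since $N\ge100$,

$$\mathbb E|P_F\theta|^{-8}=\prod_{i=1}^4\frac{N-2i}{\dim F-2i}\le C.$$

The lemma follows from (4) and Hölder's inequality. □

The following lemma is the heart of the argument. It identifies the leading term of the bias, which the lower bound will also need.

**Lemma 4** *Let $\zeta=\kappa/N^2+\kappa^3/N^3$. Then:*

1. *$\mathbb E\Delta^2\le C\zeta$.*
2. *$\mathbb E\Delta=-\beta/N^2+O(\zeta)$.*
3. *If $\kappa\le N/100$, then $(\mathbb E\Delta)^2\le C(\kappa/N)^2\,\mathbb E\Delta^2$.*

**Proof:** If $\kappa>N/100$, the first two claims follow from $|\Delta|\le1$ and $|\beta|\le C\kappa^{3/2}$. So assume $\kappa\le N/100$.

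Let $\psi=\varphi-p$ and $R=Z\Delta$. Then $R$ is the average of $\psi\mathbf 1_V/\sigma(V)$ over the sphere of $\theta^\perp$, also when $Z=0$. In particular $\mathbb ER=0$.

*Two-point formulas.* The inner product $q$ of two independent uniform unit vectors in $\mathbb R^N$ has density proportional to $(1-q^2)^{(N-3)/2}$. If both are drawn from the same random hyperplane, the exponent is $(N-4)/2$. In both cases the pair has a rotation invariant law, which is determined by the law of $q$. The ratio of the two laws is therefore $c_N(1-q^2)^{-1/2}$, where

$$c_N=\frac{\Gamma(\frac{N-1}2)^2}{\Gamma(\frac N2)\,\Gamma(\frac{N-2}2)}=1+O(1/N).$$

Let $w'=r'u'$ be an independent copy of $w$, and from now on let $q=u\cdot u'$. We obtain

$$\mathbb ER^2=c_N\,\mathbb E\frac{\psi(u)\psi(u')}{\sqrt{1-q^2}},\qquad \mathbb E\,RZ=c_N\,\mathbb E\frac{\psi(u)}{\sqrt{1-q^2}}.\tag{5}$$

Write $(1-q^2)^{-1/2}=1+q^2/2+\rho$. The coefficients of this power series in $q^2$ are positive and decreasing, so $0\le\rho\le q^4(1-q^2)^{-1/2}$.

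*The remainder.* Apply (F1) to $w\cdot w'=m\cdot w'+(w-m)\cdot w'$, conditioning on $w'$ in the second term. This gives $\|w\cdot w'\|_8\le C(\kappa+\sqrt N)$. Since $r,r',q$ are independent and $\|r\|_8^2\ge N$,

$$\|q\|_8\le C(\kappa+\sqrt N)/N.$$

Next fix $u'$. The space $F\cap u'^\perp$ contains $\ell\ge N/5$ mutually orthogonal three-dimensional subspaces. Let $w_1,\dots,w_\ell$ be the projections of $w$ on them. By (F2) and Lemma 2 each has a density bounded by $C$, so $\mathbb E|w_i|^{-2}\le C$. By the inequality between the arithmetic and harmonic means,

$$\frac1{r^2(1-q^2)}\le\frac1{\sum_i|w_i|^2}\le\frac1{\ell^2}\sum_i|w_i|^{-2}.$$

Since $r$ is independent of $q$ and $\mathbb Er^{-2}\ge1/N$, we get $\mathbb E(1-q^2)^{-1}\le C$. By Cauchy–Schwarz,

$$\mathbb E\rho\le C\|q\|_8^4\le C\left(1/N^2+\kappa^4/N^4\right).\tag{6}$$

*The quadratic term.* Let $B=\mathbb E\,\psi(u)ww^\top=N\,\mathbb E\,\psi(u)uu^\top$, and note that $\mathrm{tr}\,B=0$. For a symmetric $A$ with $\|A\|_F=1$, (F1) gives

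$$\mathrm{tr}(AB)^2\le\mathrm{Var}(w^\top Aw)\le4\,\mathbb E|Aw|^2\le4(|m|^2+1).$$

Hence $\|B\|_F^2\le C\kappa$, and

$$\mathbb E\,\psi(u)\psi(u')q^2=\|B\|_F^2/N^2\le C\kappa/N^2.$$

Since $\mathbb Eww^\top=I+mm^\top-H$, we also have

$$N^2\,\mathbb E\,\psi(u)q^2=m^\top Bm-\mathrm{tr}(BH).$$

Here $|\mathrm{tr}(BH)|\le\|B\|_F\sqrt{\mathrm{tr}\,H}\le C\kappa$. Expanding $(m\cdot w)^2$ around $|m|^2$ gives

$$m^\top Bm=2\beta+\mathbb E\,\psi(u)\big(m\cdot(w-m)\big)^2=2\beta+O(\kappa).$$

The constant term of the expansion contributes nothing to (5), because $\mathbb E\psi(u)=0$. Together with (6) we get

$$\mathbb ER^2\le C\left(\kappa/N^2+\kappa^4/N^4\right),\qquad \mathbb E\,RZ=\beta/N^2+O(\zeta).\tag{7}$$

*Conclusion.* We have $\Delta^2\le4R^2+\mathbf 1[Z<1/2]$, and $\Pr[Z<1/2]\le C\kappa^4/N^4$ by Lemma 3. Thus

$$\|\Delta\|_2\le C\left(\sqrt\kappa/N+\kappa^2/N^2\right),$$

which gives the first claim. For the other two we use the identities

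$$\Delta=R+(1-Z)\Delta=R+(1-Z)R+(1-Z)^2\Delta.$$

The first gives $\mathbb E\Delta=\mathbb E(1-Z)\Delta$, and the third claim follows from Lemma 3. The second gives

$$|\mathbb E\Delta+\mathbb E\,RZ|\le\|1-Z\|_4^2\,\|\Delta\|_2\le C\kappa^3/N^3.$$

With (7) this is the second claim. □

**Proof (Theorem 1):** We may assume $\kappa^{3/2}\le D$, since otherwise both bounds are trivial. Let $L_d=\mathbb R^d$, and let $L_{N-1}$ be a uniformly random hyperplane of $L_N$. Each $L_N$ is uniformly distributed. Put

$$\kappa_N=\kappa(V\cap L_N),\qquad\Delta_N=p(L_{N-1})-p(L_N),\qquad b_N=\mathbb E[\Delta_N\mid L_d,\dots,L_N].$$

Then

$$p(L_D)-p=\sum_{N=D+1}^d b_N+\sum_{N=D+1}^d(\Delta_N-b_N),\tag{8}$$

and the terms of the second sum are martingale differences.

If $V\cap L_N$ has non-empty interior in $L_N$, we apply Lemma 4 inside $L_N$. Otherwise it has measure zero. Then almost surely so does the next section, and $\Delta_N=0$. In both cases

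$$|b_N|\le C\left(\frac{\kappa_N^{3/2}}{N^2}+\frac{\kappa_N^3}{N^3}\right),\qquad \mathbb E[\Delta_N^2\mid L_N]\le C\left(\frac{\kappa_N}{N^2}+\frac{\kappa_N^3}{N^3}\right).$$

By part 3 of Lemma 1, the first sum in (8) has $L^2$ norm at most $C(\kappa^{3/2}/D+\kappa^3/D^2)=O(\kappa^{3/2}/D)$. The second sum has mean zero and second moment at most $C(\kappa/D+\kappa^3/D^2)$. Both (1) and (2) follow. □

Nothing in the bounds depends on $d$, so they have a kernel form, given as Algorithm 1.

> **Algorithm 1** Sampling a label in a random section
>
> The input is the Gram matrix $K$ of $x_0,x_1,\dots,x_k$, where $x_0$ is the new instance, the labels $y_1,\dots,y_k$, and a dimension $D$.
>
> 1. Draw $D$ independent vectors from $\mathcal N(0,K)$. Let $\tilde x_i\in\mathbb R^D$ consist of their $i$-th coordinates.
> 2. If the body $\{\alpha\in\mathbb R^D:\ |\alpha|\le1,\ y_i\,\alpha\cdot\tilde x_i\ge0\text{ for }1\le i\le k\}$ has empty interior, return $-1$.
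> 3. Draw $\alpha$ uniformly from this body. Return $+1$ if $\alpha\cdot\tilde x_0>0$, and $-1$ otherwise.

**Corollary 1** *Bounds (1) and (2) hold for the vote on $x_0$ when $p(L)$ is replaced by the probability, given step 1, that Algorithm 1 returns $+1$. For unit instances with margin $\gamma$, dimension $D=O(\gamma^{-3}\epsilon^{-1}\ln^{3/2}(2k))$ makes the overall probability of $+1$ differ from the vote by at most $\epsilon$.*

**Proof:** Realize the instances in $\mathbb R^{k+1}\subseteq\mathbb R^d$. Neither $p$ nor $\kappa$ depends on $d$. Let the rows of a $D\times d$ matrix $M$ be a uniformly random orthonormal frame, spanning $L$. Then $p(L)$ is the vote computed from the instances $\sqrt d\,Mx_i$. As $d\to\infty$, the first $k+1$ columns of $\sqrt d\,M$ converge in total variation to a matrix of independent standard normals [7]. The images of the instances under this limit matrix are distributed as the $\tilde x_i$. Now apply Theorem 1 and Lemma 1. □

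## 4 The Exponent Three-Halves Is Necessary

**Theorem 2** *There are constants $c>0$ and $k_0$ with the following property. Let $k,D\ge k_0$ and $d\ge2D$, and let $L$ be a random $D$-dimensional subspace of $\mathbb R^d$ with an arbitrary distribution. Then there are a sample of $k$ unit instances with margin at least $1/(2\sqrt k)$, and an instance $x$, whose vote satisfies*

$$|\mathbb E\,p(L)-p|\ge c\min\left\{1,\ \frac{k^{3/2}}D\right\}.\tag{9}$$

*There are also such a sample and instance for which*

$$\Big(\mathbb E\,(p(L)-p)^2\Big)^{1/2}\ge c\min\left\{1,\ \frac{k^{3/2}}D+\sqrt{\frac kD}\right\}.\tag{10}$$

Since $\kappa\le k+1$, both parts of Theorem 1 are sharp up to constants. Taking $k$ of order $\gamma^{-2}$ shows that the power $\gamma^{-3}$ is sharp as well.

By Lemma 4 we need a vote that is correlated with $m\cdot w$. We get one by comparing two groups of constraints of different shapes.

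- Let $k=3j$, and write $S=\mathbb R^k\subseteq\mathbb R^d$ as an orthogonal sum of $j$ lines and $j$ planes.
- In each line, one unit instance with label $+1$ cuts out a half-line. Let $s_1,\dots,s_j$ be the coordinates of $w$ along these half-lines.
- In each plane, two such instances cut out a wedge of half-angle $\pi/6$. Let $s_1',\dots,s_j'$ be the coordinates of $w$ along the axes of the wedges.

The normalized sum of the $2j$ axes has margin $1/(2\sqrt{2j})\ge1/(2\sqrt k)$. Under the Gaussian conditioned on $V$ the blocks are independent. Direct integration gives the means $a,a'$ and the variances $v,v'$ of $s_i,s_i'$:

$$a=\sqrt{\frac2\pi},\qquad v=1-\frac2\pi,\qquad a'=\frac3{\sqrt{2\pi}},\qquad v'=1-\frac{9-3\sqrt3}{2\pi}.$$

Note that $v'-v=(3\sqrt3-5)/(2\pi)>0$. Define $x\in S$ by

$$x\cdot w=\sum_{i=1}^j\left(\frac{s_i'}{a'}-\frac{s_i}{a}\right),$$

and let $\varphi=\mathbf 1[x\cdot w>0]$. We also have $m\cdot w=\sum_i(a's_i'+as_i)$. The summands of $x\cdot w$ have mean zero, and each has covariance $v'-v$ with the corresponding summand of $m\cdot w$. By the bivariate central limit theorem and the boundedness of the normalized variances,

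$$\frac{\mathrm{Cov}(\varphi,m\cdot w)}{\sqrt j}\longrightarrow\frac{v'-v}{\sqrt{2\pi\,(v/a^2+v'/a'^2)}}>0.$$

Since $|m|^2=j(a^2+a'^2)$, it follows that $\beta(V)/k^{3/2}$ tends to a constant $\beta_0>0$. We also note that $|m|^2\le k$. The next lemma shows that the limit persists along the chain of sections.

**Lemma 5** *Take any sequence of triples $(k,N,d)$ with $k=3j\to\infty$, $k^{3/2}/N\to0$ and $N\le d$. Let $L$ be uniformly random of dimension $N$, and compute $\beta(V\cap L)$ inside $L$. Then $\mathbb E\,\beta(V\cap L)/k^{3/2}\to\beta_0$.*

**Proof:** The orthogonal projection $P:L\to S$ is almost surely onto, so $V\cap L$ has non-empty interior in $L$. By Lemmas 1 and 2, $|\beta(V\cap L)|\le Ck^{3/2}$. It therefore suffices to prove convergence in probability.

Let $W=(d/N)PP^\top$ and $\omega=\|W-I\|$. For a fixed unit $h\in S$ and $0<t<1$ we have $\Pr[|h^\top Wh-1|>t]\le2e^{-ct^2N}$, see [19, Section 5.3]. A union bound over a $1/4$-net of size $9^k$ shows that $\omega\to0$ in probability. We work on the event $\omega\le1/2$.

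Write $\mathbb E_W$ and $\mathrm{Cov}_W$ for moments of a vector $z$ drawn from $\mathcal N(0,W)$ conditioned on $V\cap S$, and put $\mu=\mathbb E_Wz$. If $\hat w$ is a standard Gaussian in $L$ conditioned on $V$, then $z=\sqrt{d/N}\,P\hat w$ has this law. The component of $\hat w$ in $\ker P$ has mean zero, and the other component is an isometric image of $W^{-1/2}z$. Hence

$$\beta(V\cap L)=(\mu^\top W^{-1}\mu)\ \mathrm{Cov}_W(\varphi,\ \mu^\top W^{-1}z).\tag{11}$$

*Replacing $\mu$ by $m$.* Move the inverse covariance along $A_t=I+t(W^{-1}-I)$, $0\le t\le1$. For a unit vector $h$, the derivative of the mean of $h\cdot z$ is

$$-\tfrac12\,\mathrm{Cov}\big(h\cdot z,\ z^\top(W^{-1}-I)z\big).$$

Along the path $z^\top A_tz\sim\chi_k^2$, so (F1) bounds this derivative by $C\omega\sqrt k$. Thus $|\mu-m|\le C\omega\sqrt k$. By (11) and (F1),

$$\beta(V\cap L)=|m|^2\,\mathrm{Cov}_W(\varphi,m\cdot z)+O(\omega k^{3/2}).$$

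*Removing the radial part.* Define the 2-Lipschitz function

$$Y(z)=\frac{m\cdot z}{\sqrt k}-\frac{|m|^2}{k}\,|z|.$$

The length $|W^{-1/2}z|$ is independent of the direction of $z$, and hence of $\varphi$. The function $|z|-|W^{-1/2}z|$ is $C\omega$-Lipschitz. So $\mathrm{Cov}_W(\varphi,|z|)=O(\omega)$ by (F1), and

$$\mathrm{Cov}_W(\varphi,m\cdot z)/\sqrt k=\mathrm{Cov}_W(\varphi,Y)+O(\omega).$$

For $W=I$ the error term vanishes. It remains to show that $\mathrm{Cov}_W(\varphi,Y)-\mathrm{Cov}_I(\varphi,Y)\to0$ in probability.

*Applying Theorem 1.* Fix $T>0$, and let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$. Write $Y=\lambda\xi$ with $\lambda=|z|/\sqrt k$. Then $\xi$ depends only on the direction of $z$. After rescaling, Theorem 1 applies to each of the bounded functions

$$\varphi,\qquad[\xi]_T,\qquad\big|[\xi]_T\big|,\qquad\varphi\,[\xi]_T.$$

It shows that for each of them, the difference between $\mathbb E_W$ and $\mathbb E_I$ tends to zero in probability. The same is true with $Y$ in place of $\xi$, because $|[Y]_T-[\xi]_T|\le4T|\lambda-1|$ and $\mathbb E_W|\lambda-1|\le C(\omega+k^{-1/2})$.

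It remains to remove the clipping. We have $0\le\mathbb E_IY\le1$ and $\mathrm{Var}_IY\le4$, so $\mathbb E_I|Y|\le3$. With probability tending to one, therefore, $\mathbb E_W|[Y]_8|\le4$, and then $|Y|<8$ on at least half of the conditioned measure. Since $\mathrm{Var}_WY\le8$, this forces $|\mathbb E_WY|\le12$ and $\mathbb E_WY^2\le C$. Clipping at $T$ thus changes each of the two covariances by $O(1/T)$. Letting $T\to\infty$ completes the proof. □

**Proof (Theorem 2):** Suppose first that $L$ is uniform, and use the notation of (8). Lemma 5 holds along every admissible sequence. Hence there are constants $k_1$ and $\eta>0$ such that

$$\mathbb E\,\beta(V\cap L_N)\ge\beta_0k^{3/2}/2$$

whenever $k=3j\ge k_1$ and $k^{3/2}\le\eta N$. Since $\kappa_N\le k+1$, the error term of Lemma 4 is at most

$$C\,\frac{k^{3/2}}{N^2}\left(k^{-1/2}+\frac{k^{3/2}}N\right).$$

After increasing $k_1$ and decreasing $\eta$, we get

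$$\mathbb E\,b_N\le-c\,k^{3/2}/N^2.\tag{12}$$

Assume $k=3j\ge k_1$ and $k^{3/2}\le\eta D$. As $d\ge2D$, summing (12) over $D<N\le d$ proves (9).

For (10), part 3 of Lemma 4 gives $\mathbb E\,b_N^2\le C(k/N)^2\,\mathbb E\Delta_N^2$. With (12) this yields $\mathbb E\Delta_N^2\ge ck/N^2$. For small $\eta$ it also yields

$$\mathbb E(\Delta_N-b_N)^2=\mathbb E\Delta_N^2-\mathbb E\,b_N^2\ge\tfrac12\,\mathbb E\Delta_N^2.$$

So the second sum in (8) has $L^2$ norm at least $c\sqrt{k/D}$, while the first has norm at most $Ck^{3/2}/D$. The left side of (10) is therefore at least $c\sqrt{k/D}-Ck^{3/2}/D$. By (9) it is also at least $ck^{3/2}/D$. A suitable convex combination of these two bounds gives (10).

For general $k,D\ge k_0$, use the construction with the largest multiple of three not exceeding $\min\{k,(\eta D)^{2/3}\}$, and repeat an instance until there are $k$ of them.

Finally, let $L$ have any distribution. Rotate the sample and $x$ by an independent uniformly random rotation. Relative to the rotated sample, $L$ is uniform. The signed bias and the mean squared error, averaged over the rotation, are thus the ones just estimated. So each of (9) and (10) holds for some fixed rotation. □

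## 5 Summary of Results and Further Study

The span of the data gives the exact vote in dimension $k+1$. For a subspace chosen in advance, the worst-case dimension needed for accuracy $\epsilon$ is of order $\kappa^{3/2}/\epsilon$ when the subspace is redrawn for each voter. It is of order $\kappa^{3/2}/\epsilon+\kappa/\epsilon^2$ when a single subspace must be accurate in mean square. At fixed accuracy the random section is therefore the smaller of the two when $\kappa\ll k^{2/3}$, as happens for long samples with a fixed margin. In the range $k\ll D\ll k^{3/2}$, a rescaled random projection is almost an isometry on the span of the data, yet the vote can be wrong by a constant.

These results concern the dimension of the body to be sampled. We have not analyzed running time, which also includes drawing from $\mathcal N(0,K)$ and handling all $k$ constraints. The lower bound concerns a vote held uniformly in the section, and leaves two questions open. Since Lemma 4 gives the leading term of the bias explicitly, can a corrected estimator recover the vote from a projection of dimension close to $\kappa$? And since that term involves the single direction $m$, does dimension close to $\kappa$ suffice once this direction is added to the random subspace?
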